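# ON THE CONSISTENCY OF PROJECTION PURSUIT DISCRIMINATION: COUNTEREXAMPLES AND A QUASIANALYTIC DICHOTOMY

Claude

*Autonomous unpublished manuscript*

**Abstract**

L. K. Jones's projection pursuit discriminant on the cube was asserted to be consistent for every complete system of univariate functions. This is shown to be false in every dimension $d\ge2$. All systems drawn from a Denjoy–Carleman class give consistency if and only if the class is quasianalytic. The positive half rests on a characterization of the systems whose ridge sums obey a Markov inequality uniformly in their directions and coefficients.

**Key Words**

Projection pursuit. Discrimination. Ridge functions. Markov inequality. Quasianalytic classes.

## I. Introduction and Summary

Section IV of Jones [1] builds a discriminant from ridge functions $g(C\cdot x)$, with $g$ in an initial span of a complete system $\psi_0,\psi_1,\dots$, and asserts consistency for every such system. We ask how far that assertion holds. Its proof passes from uniform convergence of sample covariances to the validity of a regularization constraint. This step needs *relative* accuracy of the covariances, which can be lost when two directions merge or when a ridge function barely meets the cube. The fixed-basis theorem of [1] is not in question.

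The algorithm is restated in II. In III we show that sums of a fixed number of ridge functions satisfy a uniform Markov inequality exactly when the $\psi_i$ are infinitely differentiable and have a unique continuation property, called (U). In IV we deduce consistency for these systems, which include the polynomial and trigonometric ones. No truncation, coefficient bound or separation of directions is imposed. In V we give three counterexamples.

- Every non-quasianalytic Denjoy–Carleman class contains a system for which the algorithm returns a constant with probability tending to one. The densities can be linear. The first search uses two functions and is accurate to $o(1/N)$, where $N$ is the sample size. With IV this gives the dichotomy.
- For a linear spline system and suitable densities, a first search with two functions has no minimizer with probability bounded away from zero. On that event every solution accurate to $N^{-2}$ violates the constraint.
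- For an arbitrarily small Hölder perturbation of the Legendre system, satisfying (U), the algorithm stops after a bounded number of stages with probability tending to one. It is then inconsistent whenever no product of directional derivatives annihilates the optimal discriminant.

Projection pursuit regression is due to Friedman and Stuetzle [2], and convergence for known distributions is treated in [3], [4]. The sampling theorems we know concern other estimators. Chen [5] keeps the directions apart, Barron et al. [6] truncate the fit and search finite dictionaries, and [7] treats ensembles.

Several of our tools have precedents. Isolating a ridge term by differentiation, and the limits produced by merging parameters, appear in [8], [9]. For analytic families, inequalities uniform in a parameter go back to [10], [11]; Theorem 1 needs no analyticity and has a converse. Fitting arbitrary labels by Kronecker's theorem is a device of Sontag [12].

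## II. Background: Minimum Scatter, Least Squares and the Algorithm

Let $d\ge2$, $Q=(-\frac12,\frac12)^d$, $R=\sqrt d/2$ and $I=[-R,R]$. The cube lies between the balls $B=\{|x|<\frac12\}$ and $B'=\{|x|\le R\}$. Write $\|\cdot\|_2$ for the norm of $L_2(Q)$. The letter $K$ denotes constants that may change from line to line.

A *system* is a linearly independent sequence $\psi_0\equiv1,\psi_1,\dots$ of continuous functions with dense span in $L_2(I)$. Put $V_T=\langle\psi_0,\dots,\psi_T\rangle$. For a unit vector $C$ put $V_T(C)=\{g(C\cdot x):g\in V_T\}$. Let $\mathcal R(k,T)$ be the union of all spaces $V_T(C_1)+\dots+V_T(C_k)$.

The two classes have priors $\alpha,1-\alpha$ and distinct bounded densities $p_1,p_2$ on $Q$, with $p_1>\kappa$ for a known $\kappa>0$. Set
$$p=\alpha p_1+(1-\alpha)p_2,\qquad \eta=(1-\alpha)p_2/p,\qquad \sigma^2=\alpha(1-\alpha).$$
We observe $N$ independent pairs $(X_i,Y_i)$, where $Y$ is the indicator of class 2. Let $\mu,\nu$ be the empirical distributions of the two classes, and define
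$$(f,g)_N=\alpha E_\mu fg+(1-\alpha)E_\nu fg=\sum w_if(X_i)g(X_i).$$
Here $Nw_i=1+O_P(N^{-1/2})$ uniformly in $i$.

On a space $S$ containing the constants, Jones minimizes the scatter
$$J(f)=\alpha\operatorname{Var}_\mu f+(1-\alpha)\operatorname{Var}_\nu f\quad\text{subject to}\quad E_\mu f=0,\ E_\nu f=1.\tag1$$
An admissible $f$ has weighted variance $J(f)+\sigma^2$ and covariance $\sigma^2$ with $Y$. So (1) maximizes correlation with $Y$ and is a least squares problem. If $u$ is a least squares fit to $Y$ from $S$ and $L=\|Y-u\|_N^2<\sigma^2$, the solution is
$$J=\frac{L}{1-L/\sigma^2},\qquad f=\frac{u-L/\alpha}{1-L/\sigma^2}.\tag2$$
If $L=\sigma^2$, nothing is admissible and we put $J=\infty$, $f=0$.

The optimal discriminant $\bar f$ of [1] is given by (2) with $u=\eta$ and $L=\bar L=\int\eta(1-\eta)p$. We have $0<\bar L<\sigma^2$, and $2\bar L$ is the limiting nearest neighbor error. Let $\hat\epsilon_N$ be any estimate converging to $2\bar L$ in probability, such as the leave-one-out error (see [1], [13]). Let $\hat W$ be the scatter (2) at $L=\hat\epsilon_N/2$.

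The regularization constraint on $S$ is
$$\operatorname{Var}_\mu g>\kappa\|g\|_2^2\quad\text{for all }g\in S\text{ with }E_\mu g=0,\ E_\nu g=1.\tag3$$
If $L<\sigma^2$, scaling and continuity extend (3), with $\ge$, to all $g\in S$ with $E_\mu g=0$. Hence (3) implies
$$\|g\|_2\le(1+\kappa^{-1/2})\,\alpha^{-1/2}\,\|g\|_N\qquad(g\in S).\tag4$$

Given a schedule $T_2\le T_3\le\dots\to\infty$, the algorithm of [1] is as follows.

[a] Let $S_1$ be the constants, and $M=2$.

[b] Choose $C$ and $u_M\in S_{M-1}+V_{T_M}(C)$ to minimize $L_M=\|Y-u_M\|_N^2$. Define $J_M,f_M$ by (2).

[c] Put $S_M=S_{M-1}+\langle u_M\rangle$.

[d] If $S_M$ violates (3), return $f_{M-1}$. Otherwise, if $J_M<\hat W$ or $M=N$, return whichever of $f_{M-1},f_M$ has scatter nearer to $\hat W$.

[e] If nothing was returned, increase $M$ by one and go to [b].

The cap $M=N$, taken from the corollary in [1], only ensures termination. The proofs are unchanged if it is raised or, for runs that end, removed.

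The infimum over $C$ need not be attained. We therefore allow any $C$ that brings $L_M$ within a *tolerance* $\tau_N\to0$ of the infimum, with $u_M$ an exact fit for that $C$. Exact minimization is the case $\tau_N=0$. For analysis we continue [b] and [c] past the stopping stage. "With high probability" (w.h.p.) means with probability tending to one, simultaneously for all permitted choices.

A system is *consistent* if the output $\hat f$ satisfies $\|\hat f-\bar f\|_2\to0$ in probability for all $\alpha,\kappa,p_1,p_2$, all schedules and all tolerances.

The following two lemmas are standard greedy estimates (compare [4], [6]) and hold for every system. Call a function on the sample *available* at stage $M+1$ if it is a limit, on the sample, of members of $\bigcup_C\big(S_M+V_{T_{M+1}}(C)\big)$.

**Lemma 1.** Suppose $h_1,\dots,h_m$ are available at stage $M+1$, $\sum\|h_l\|_N\le H$, and $\|Y-\sum h_l\|_N^2\le L_M-\varepsilon$ with $\varepsilon>0$. Then
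$$L_{M+1}\le L_M-\frac{\varepsilon^2}{4H^2}+\tau_N.$$

**Proof.** Put $r=Y-u_M$ and $h=\sum h_l$. Since $(r,Y)_N=L_M$,
$$(r,h)_N=L_M-(r,Y-h)_N\ge\tfrac12\big(L_M-\|Y-h\|_N^2\big)\ge\varepsilon/2.$$
So some nonzero $h_l$ has $(r,h_l)_N\ge\varepsilon\|h_l\|_N/(2H)$. Add the best multiple of $h_l$ to $u_M$. ∎

**Lemma 2.** For each $\varepsilon>0$ there is $k$, independent of $N$, with $L_k\le\bar L+\varepsilon$ w.h.p.

**Proof.** Under Lebesgue measure on $Q$, each $C\cdot x$ has a bounded density. So the closed span of the $\psi_i(C\cdot x)$ contains all plane waves and equals $L_2(Q)$. Choose a fixed $h\in\mathcal R(m,T)$ with $\int(h-\eta)^2p<\varepsilon/2$. W.h.p. its terms have bounded sample norms and $\|Y-h\|_N^2\le\bar L+\varepsilon/2$. Once $T_M\ge T$, Lemma 1 lowers $L_M$ by a fixed amount at each stage until $L_M\le\bar L+\varepsilon$. ∎

## III. A Uniform Markov Inequality for Ridge Sums

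The continuation property we need is:

**(U)** If a finite linear combination of the functions $\psi_i(y)$ and $\psi_i(-y)$ is a polynomial on $[-\frac12,\frac12]$, then it is a polynomial on $I$.

Let $\|F\|_{\rm Lip}$ be the supremum of $|F|$ on $B'$ plus the Lipschitz constant of $F$ on $B'$.

**Theorem 1.** For a system the following are equivalent.

(a) Every $\psi_i$ belongs to $C^\infty(I)$, and (U) holds.

(b) For all $k,T$ there is $K$ such that
$$\|F\|_{\rm Lip}\le K\|F\|_{L_2(B)}\qquad\text{for all }F\in\mathcal R(k,T).\tag5$$

**Proof.** Assume (a). Write the span of the $\psi_i(\pm y)$, $i\le T$, as the direct sum of its polynomial members and a space with basis $\chi_1,\dots,\chi_n$. By (U), no nontrivial combination of the $\chi_i$ is a polynomial on $(-\frac12,\frac12)$. Extend each $\chi_i$ smoothly to the line.

Suppose nonzero $F_s\in\mathcal R(k,T)$ satisfy $\|F_s\|_{L_2(B)}/\|F_s\|_{\rm Lip}\to0$. Pass to a subsequence along which the $k$ directions converge. After reflecting some profiles, we may assume that the distinct limits $c_1,\dots,c_l$ are pairwise non-parallel. On $B'$,
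$$F_s(x)=\pi_s(x)+\sum_i\int\chi_i(C\cdot x)\,dm_{is}(C),$$
where $\pi_s$ is a polynomial of bounded degree and the $m_{is}$ are signed measures on the $k$ directions.

*Passing to a limit.* For any signed measure $m$ on $k$ points of $[-1,1]^d$ and any smooth $h$,
$$\Big|\int h\,dm\Big|\le K\|h\|_{C^{dk}([-1,1]^d)}\max_{\beta\in\{0,\dots,k-1\}^d}\Big|\int C^\beta\,dm\Big|,\tag6$$
with $K$ depending only on $k,d$. To see this, replace $h$ by its tensor Newton interpolant on the grid formed from the coordinates of the points, repetitions included. The interpolant agrees with $h$ at the points and has degree below $k$ in each variable. Its Newton coefficients are divided differences, which are bounded by derivatives of $h$.

Rescale $F_s$ so that the largest absolute value among the coefficients of $\pi_s$ and these moments of the $m_{is}$ is one. By (6), $\|F_s\|_{\rm Lip}$ is bounded. Along a subsequence, $\pi_s\to\pi$ and $m_{is}\to U_i$ as distributions, and $\pi,U_1,\dots,U_n$ are not all zero. The $F_s$ converge uniformly, and their limit gives
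$$\pi(x)+\sum_i\langle U_i,\chi_i(C\cdot x)\rangle=0\qquad(x\in B).\tag7$$

*The limit must vanish.* Each $U_i$ depends only on the restriction of a test function to the sphere, and is supported on $\{c_1,\dots,c_l\}$. Use orthonormal coordinates $x=(\xi,t)$ with $t=c_1\cdot x$, and the chart $C=(z,\sqrt{1-|z|^2})$. The part of $U_i$ at $c_1$ is then a finite sum $\sum_\beta a_{i\beta}\partial_z^\beta|_{z=0}$. Moreover
$$\partial_z^\beta\,\chi_i\big(z\cdot\xi+t\sqrt{1-|z|^2}\big)\big|_{z=0}=\xi^\beta\chi_i^{(|\beta|)}(t)+\dots,$$
where the omitted part is a polynomial in $\xi$ of lower degree, with coefficients smooth in $t$. In the same way, the contribution of $c_j$ to (7) is polynomial along directions orthogonal to $c_j$.

Suppose some $a_{i\beta}\ne0$, and let $b$ be the largest order $|\beta|$ that occurs. Take $v_1=c_1$, and for $j\ge2$ take $v_j\perp c_j$ with $v_j\cdot c_1=1$. For large $q$ the operator $\prod_j\partial_{v_j}^q$ annihilates $\pi$ and the contributions of $c_2,\dots,c_l$. Each $\partial_{v_j}$ is $\partial_t$ plus a derivative in $\xi$. Applying the operator to (7) and collecting terms of degree $b$ in $\xi$ gives
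$$\sum_i a_{i\beta}\,\chi_i^{(b+lq)}(t)=0\qquad(|t|<\tfrac12,\ |\beta|=b).$$
This contradicts the choice of the $\chi_i$. The same argument applies at each $c_j$, so all $U_i$ vanish. Then $\pi=0$ by (7), contrary to the normalization. This proves (b).

*The converse.* Assume (b). Let $\Delta_\delta F=F\circ O_\delta-F$, where $O_\delta$ rotates the first two coordinates by the angle $\delta$. This operator maps $\mathcal R(k,T)$ into $\mathcal R(2k,T)$, and (5) gives $\sup_{B'}|\Delta_\delta F|\le K|\delta|\sup_{B'}|F|$. Iterating from $F=\psi_i(x_1)$, we find that the $n$th differences of $\phi\mapsto\psi_i(R\cos\phi)$ are $O(|\delta|^n)$ for every $n$. So the Chebyshev coefficients of $\psi_i$ decay faster than every power, and $\psi_i\in C^\infty(I)$.

Finally, let a combination $g$ as in (U) equal a polynomial $P$ on $[-\frac12,\frac12]$. For sufficiently many pairwise non-parallel unit vectors $c_1,\dots,c_l$ there is a relation $\sum a_jP(c_j\cdot x)=0$ with, say, $a_1\ne0$. Then $\sum a_jg(c_j\cdot x)$ belongs to some $\mathcal R(2l,T)$ and vanishes on $B$. By (5) it vanishes on $B'$. Applying $\prod_{j\ge2}\partial_{v_j}$, with $v_j$ as before, gives $g^{(l-1)}=0$ on $I$. ∎

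## IV. A Consistency Theorem

**Theorem 2.** Every $C^\infty(I)$ system satisfying (U) is consistent.

**Proof.** Fix a small $\varepsilon>0$ and take $k\ge2$ from Lemma 2. By Theorem 1, the set $\{F\in\mathcal R(k,T_k):\|F\|_2=1\}$ has compact closure in $C(\bar Q)$. The first two sample moments in each class therefore converge uniformly on it. By compactness, $\int F^2(p_1-\kappa)$ has a positive lower bound on it.

Hence, w.h.p., $E_\mu F^2>\kappa\|F\|_2^2$ for all nonzero $F\in\mathcal R(k,T_k)$. In particular $S_2,\dots,S_k$ satisfy (3), and $\|u_M\|_2^2\le1/(\alpha\kappa)$ for $M\le k$. Uniform convergence now gives
$$L_M=\bar L+\int(u_M-\eta)^2p+o_P(1)\qquad(M\le k).\tag8$$

Let $M^*$ be the stopping stage and $\hat M$ the stage returned. In (2), the derivative of $J$ with respect to $L$ is at least one and is bounded near $\bar L$.

Suppose $M^*\le k$. Then the stop was caused by $\hat W$, so $\bar L-o_P(1)\le L_{M^*}<\hat\epsilon_N/2$. Thus $J_{M^*}-\hat W\to0$, and by [d] also $J_{\hat M}-\hat W\to0$. So $L_{\hat M}\to\bar L$, and (8) gives $\|u_{\hat M}-\eta\|_2\to0$.

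Suppose $M^*>k$. Then $\hat\epsilon_N/2\le L_{M^*-1}\le L_k\le\bar L+\varepsilon$. Also $|J_{\hat M}-\hat W|\le|J_{M^*-1}-\hat W|$, so $|L_{\hat M}-\bar L|\le K\varepsilon$ w.h.p. The space $S_{\hat M}$ contains $S_k$ and satisfies (3). By (4) and orthogonality,
$$\|u_{\hat M}-u_k\|_2^2\le K\|u_{\hat M}-u_k\|_N^2=K(L_k-L_{\hat M})\le K\varepsilon.$$
By (8), $\|u_k-\eta\|_2^2\le K\varepsilon$ as well.

In both cases (2) gives $\|\hat f-\bar f\|_2^2\le K\varepsilon$ w.h.p., with $K$ independent of $\varepsilon$. ∎

## V. Counterexamples

### A. The First Search with Two Functions

In B and C we take $\alpha=\frac12$, $T_2=2$, $\psi_1(y)=y$, and a function $\psi_2$ vanishing on $[-\frac12,\frac12]$. In both examples $p\ge1$ on $B$, and the population linear regression of $Y$ on $x$ has nonzero slope. The following facts hold w.h.p.

Let $\Pi_C$ be the sample projection on $\langle1,C\cdot x\rangle$. Put $r_C=Y-\Pi_CY$ and $\Lambda(C)=\|r_C\|_N^2$. The residuals $r_C$ are uniformly bounded. Let $\hat\Sigma$ be the weighted sample covariance of $x$, let $\hat\gamma$ be the slope of the weighted regression on $1,x$, and put $\hat C=\hat\gamma/|\hat\gamma|$. If $C=\hat C\cos s+v\sin s$ for a unit vector $v\perp\hat C$, then
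$$\Lambda(C)-\Lambda(\hat C)=\min_b(\hat\gamma-bC)^t\hat\Sigma(\hat\gamma-bC)=\frac{|\hat\gamma|^2\,\Gamma\sin^2s}{C^t\hat\Sigma C}.\tag9$$
Here $\Gamma$ is the determinant of the form $\hat\Sigma$ on the plane of $\hat C$ and $v$. This quantity is comparable to $s^2$ on $[0,\pi/2]$, and its derivative is comparable to $s$ for small $s$.

Write the least squares error on $V_2(C)$ as $\Lambda(C)-G(C)$. If $\psi_2(C\cdot x)$ vanishes on the sample, then $G(C)=0$. Otherwise let $h_C=\psi_2(C\cdot x)/\|\psi_2(C\cdot x)\|_N$. The fit is
$$u=\Pi_CY+b_C(h_C-\Pi_Ch_C),\qquad b_C=\frac{(r_C,h_C)_N}{\|h_C-\Pi_Ch_C\|_N^2},\tag{10}$$
and $G(C)=b_C(r_C,h_C)_N$.

Since $h_C=0$ on $B$, every affine $\ell$ satisfies $\|h_C-\ell\|_N\ge\|\ell1_B\|_N\ge\|\ell\|_N/K$. Also $\|h_C-\ell\|_N\ge1-\|\ell\|_N$. So the denominator in (10) lies between $1/K$ and $1$, and
$$(r_C,h_C)_N^2\le G(C)\le b_C^2\le K(r_C,h_C)_N^2.\tag{11}$$

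### B. Non-Quasianalytic Classes

Let $A_0=1,A_1,\dots$ be positive and log-convex. The *Denjoy–Carleman class* $C\{A_n\}$ consists of the $g\in C^\infty(I)$ such that, for some $K$, $\sup|g^{(n)}|\le K^{n+1}A_n$ for all $n$. It is *quasianalytic* if $\sum A_{n-1}/A_n=\infty$. By the Denjoy–Carleman theorem [14, §1.3], a member of a quasianalytic class that vanishes on a subinterval is zero.

**Theorem 3.** Every non-quasianalytic class contains a system with the following property. Let $\alpha=\frac12$, $T_2=2$, $\tau_N=o(1/N)$, and
$$p_1=1-m(x_1),\qquad p_2=1+m(x_1),$$
where $m$ is odd, $|m|<1-\kappa$, and $\beta=12\int_{-1/2}^{1/2}t\,m(t)\,dt$ lies in $(0,1]$. Then w.h.p. $S_2$ violates (3), so the output is constant, and $\|f_2\|_2\ge e^{N/2}$.

**Proof.** *The system.* We adapt the classical infinite convolution [14, §1.3]. Let $Z=\sum_{n\ge1}(A_{n-1}/A_n)Z_n$, with the $Z_n$ independent and uniform on $[0,1]$. Let $\Phi(t)=\exp(-e^{1/t})$ for $t>0$ and $\Phi(t)=0$ otherwise. Put $\theta(t)=E\,\Phi(t-Z)$.

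Placing one derivative on each of the first $n$ uniform factors gives $|\theta^{(n)}|\le2^nA_n$. The function $\theta$ is nondecreasing, is positive exactly for $t>0$, and is at most $\Phi$. It is log-concave, because convolution [15] and pointwise limits preserve log-concavity. Hence $(\log\theta)'(t)\ge e^{1/t}+\log\theta(1)$ for $0<t<1$. For large $N$ this gives
$$\theta(s)\le e^{-N}\theta(t)\qquad\text{whenever }s+N^{-7}\le t\le N^{-1/5}.\tag{12}$$
Take the system $1,\ y,\ \theta(|y|-\frac12),\ y^2,\ y^3,\dots$. Since $V_2(C)=V_2(-C)$, we may assume $C\cdot\hat C\ge0$.

*The linear direction.* Here $p=1$ and $\hat\gamma=\frac\beta2e_1+O_P(N^{-1/2})$. The second coordinate satisfies
$$\sqrt N\,\hat\gamma_2=\frac{12}{\sqrt N}\sum_iX_{i2}\Big(Y_i-\frac{1+\beta X_{i1}}2\Big)+o_P(1),$$
which has a nondegenerate normal limit. Thus $N^{-2/3}\le|\hat C-e_1|\le N^{-1/3}$ w.h.p.

*The gain is uniformly small.* For $t>0$, the set $\{h_C>t\}$ has the form $E=\{|C\cdot x|>s\}$. By symmetry, $(Y-\frac12)1_E$ and $X1_E$ have mean zero. The sets $E$ form a Vapnik–Chervonenkis class, so the corresponding sample means are uniformly $O_P(N^{-1/2})$ [16, §2.14]. The weighted mean of $Y$ is $\frac12$, and that of $X$ is $O_P(N^{-1/2})$. Therefore
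$$\Delta=\sup_{C,E}|(r_C,1_E)_N|=O_P(N^{-1/2}).$$
Also $\{h_C>t\}$ has sample weight at most $t^{-2}$, so
$$|(r_C,h_C)_N|\le\int_0^\infty\min(\Delta,Kt^{-2})\,dt=2\sqrt{K\Delta}.$$
By (11), $\sup_CG(C)=O_P(N^{-1/2})$. By (9), the chosen direction $C$ has $|C-e_1|=O_P(N^{-1/4})$. In particular, w.h.p. $|C\cdot x|-\frac12\le N^{-1/5}$ throughout $Q$.

*The chosen gain is not too small.* W.h.p. $|X_i\pm X_j|\ge N^{-2}$ for all $i\ne j$. Draw $C'$ uniformly from the spherical cap of radius $1/N$ about $\hat C$. Each event $|C'\cdot(X_i\pm X_j)|<N^{-7}$ then has probability at most $KN^{-4}$. So for some $C'$ in the cap, the numbers $|C'\cdot X_i|$ are pairwise at least $N^{-7}$ apart.

Write $C'=(C_1',z)$, so that $\frac12N^{-2/3}\le|z|\le2N^{-1/3}$. W.h.p. each of the $2^{d-1}$ boxes
$$\{x\in Q:\ x_1>\tfrac12-N^{-3/4},\ \pm x_j>\tfrac14\ (j\ge2)\}$$
contains a sample point. On the box whose signs match those of $z$,
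$$C'\cdot x\ge(1-|z|^2)(\tfrac12-N^{-3/4})+|z|/4>\tfrac12.$$
Thus $h_{C'}$ is defined. By (12), its value at one sample point exceeds all its other sample values by a factor of at least $e^N$. Moreover $\Pi_{C'}Y$ tends uniformly to $(1+\beta x_1)/2\in[\frac14,\frac34]$, so $|r_{C'}|\ge\frac14-o(1)$ at that point. By (11), $G(C')\ge(\frac1{16}-o(1))/N$. Comparing $C$ with $C'$ and using (9), we obtain
$$b_C^2\ge G(C)\ge G(C')-KN^{-2}-\tau_N\ge\frac1{20N}.$$

*The fit is large.* W.h.p. every sample point is at least $N^{-2}$ from $\partial Q$. Consider the cube of side $N^{-2}/2$ in a corner of $Q$ where $C\cdot x$ is maximal. On it, $C\cdot x$ exceeds every $|C\cdot X_i|$ by at least $N^{-2}/2$. By (12), $h_C\ge e^N\max_ih_C(X_i)\ge e^N$ there. The affine terms in (10) are bounded, so
$$\|u_2\|_2\ge(20N)^{-1/2}(N^{-2}/2)^{d/2}e^N-K.$$
Since $\|u_2\|_N\le1$, inequality (4) fails, and hence so does (3). The bound on $f_2$ follows from (2). ∎

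Keeping $f_2$ in spite of the violation does not repair the decision rule. In (10), $b_C\to0$ and the support of $h_C$ has volume tending to zero. So $f_2$ tends in measure to an increasing affine function of $x_1$. Take $\kappa<\frac12$ and $m(t)=(1-2\kappa)\sin\omega t$ with $\omega=(4n+1)\pi$, $n\ge1$. Every threshold on $x_1$ has error at least $\frac12-1/\omega$, while the Bayes error is $\frac12-(1-2\kappa)/\pi$.

**Corollary.** For $d\ge2$, every system in $C\{A_n\}$ is consistent if and only if $C\{A_n\}$ is quasianalytic.

**Proof.** The class is a vector space, contains the polynomials and is invariant under reflection. So quasianalyticity implies (U), and Theorem 2 applies. The converse is Theorem 3 with $m(t)=t$ and $\kappa=\frac14$. ∎

### C. Splines

The next result covers $\psi_2=(y-a)_+^n$ for every $n\ge1$. In particular it covers the linear spline system $1,\ y,\ (y-a)_+,\ (y-a_3)_+,\dots$ with distinct knots dense in the interior of $I$.

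**Theorem 4.** Let $\frac12<a<1/\sqrt2$. Let $\theta$ be convex, zero on $(-\infty,0]$ and positive elsewhere. Suppose $\psi_1(y)=y$, $\psi_2(y)=\theta(y-a)$, $T_2=2$ and $\alpha=\frac12$. There are $\kappa,c_0>0$ and bounded densities $p_1,p_2>\kappa$, with $\bar f$ affine, such that for all large $N$ the following hold together with probability at least $c_0$.

(a) The infimum at stage 2 is not attained.

(b) Every choice within tolerance $N^{-2}$ has $\|f_2\|_2\ge c_0\sqrt N$ and violates (3).

**Proof.** Choose a unit vector $c=(c_1,c_2,0,\dots,0)$ with $c_1>c_2>0$ and $c_1+c_2=2a$. Let $p=\varepsilon$ on $Q\setminus B$, and let $p$ be constant on $B$. Put $\eta=(1+c\cdot x)/2$, $p_1=2(1-\eta)p$ and $p_2=2\eta p$. Since $0.14<\eta<0.86$, we may take $\kappa=\varepsilon/4$. We shall choose a small $\delta>0$ first and a small $\varepsilon>0$ afterwards. The constants $K$ depend on neither.

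*The event.* Put $t_0=\varepsilon^{-1/4}/(R\sqrt N)$ and $E_t=\{x\in Q\setminus B:|c\cdot x|>a-Rt\}$. Let $\Lambda^*,C^*$ be the analogues of $\Lambda,\hat C$ when point $i$ is omitted and the other weights are kept. Let $\Omega_i$ be the event that:

(i) $\frac12-X_{ij}\in[\delta/\sqrt N,\,2\delta/\sqrt N]$ for $j=1,2$, and $|X_{ij}|\le\frac14$ for $j\ge3$;

(ii) $|C^*-c|\le\delta/\sqrt{dN}$;

(iii) for every $t>0$, at most $(t/t_0)^2$ of the other points lie in $E_t$.

Condition (i) has probability $2^{2-d}\varepsilon\delta^2/N$. Condition on $(X_i,Y_i)$. By the delta method, $\sqrt N(C^*-c)$ has a centered normal limit with covariance bounded independently of $\varepsilon$. So (ii) has limiting probability at least some $q(\delta)>0$.

Next, $P(E_t)\le K\varepsilon t^2$, so $NP(E_t)\le K\sqrt\varepsilon\,(t/t_0)^2$. For a nested family of sets, the probability that some sample count exceeds $\lambda$ times its mean is at most $1/\lambda$ (Daniels' inequality; see [17]). Thus (iii) fails with probability at most $K\sqrt\varepsilon$, which we make less than $q(\delta)/2$.

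The $\Omega_i$ are disjoint, since a point satisfying (i) lies in $E_t$ for $t=3\delta/(R\sqrt N)<t_0$. Their union therefore has probability bounded away from zero. We work on $\Omega_i$, discarding the exceptional events of A. Omitting one point changes the slope by $O(1/N)$, so $|\hat C-c|\le N^{-1/2}$.

*The chosen direction isolates $X_i$.* For a unit vector $C$ let $t=\min|C\pm c|$. Every point with $C\cdot x>a$ lies in $E_t$. If $t\ge t_0$, then (iii), (11) and the Cauchy–Schwarz inequality give
$$G(C)\le K\big(1+(t/t_0)^2\big)/N\le K\sqrt\varepsilon\,t^2.$$
For small $\varepsilon$, (9) gives $\Lambda(C)-\Lambda(\hat C)\ge t^2/K\ge G(C)$. If $t<t_0$, no sample point other than $X_i$ can satisfy $C\cdot x>a$. Hence the error is at least $\Lambda(\hat C)$ for all $C$ outside
$$O=\{C:\ |C-c|<t_0,\ C\cdot X_i>a\}.$$

On $O$, the function $\psi_2$ fits point $i$ exactly and affects no other point, so the error is $\Lambda^*(C)$. The full linear fit has residual at least $0.14-o(1)$ in absolute value at $X_i$. Therefore
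$$\Lambda^*(C^*)\le\Lambda(\hat C)-\frac1{60N}.$$
Rotate $c$ towards the diagonal of the first two coordinates. This increases $c\cdot X_i$ at the rate $(c_1-c_2)/2+o(1)$, so $O$ contains a point within $K\delta/\sqrt N$ of $C^*$. By the analogue of (9) for $\Lambda^*$, we have $\inf_O\Lambda^*\le\Lambda(\hat C)-1/(120N)$ for small $\delta$. Every choice within tolerance $N^{-2}$ thus lies in $O$.

*The infimum is on the boundary of $O$.* By (i) and (ii), $C^*\cdot X_i\le a-\delta/(2\sqrt N)$. Let $C\in O$ and $\zeta=C\cdot X_i-a>0$. Move $C$ towards $C^*$ along a great circle through the arc $\zeta/(2R)$. It stays in $O$, at distance at least $\delta/(2R\sqrt N)$ from $C^*$. By (9), $\Lambda^*$ falls by at least $\zeta\delta/(K\sqrt N)$. This proves (a). It also shows that tolerance $N^{-2}$ forces $\zeta\le KN^{-3/2}/\delta$.

For such a choice write $u_2=\ell+b\,\theta(C\cdot x-a)$. The affine part $\ell$ is the fit to the other points and tends uniformly to $\eta$. Since $u_2(X_i)=Y_i$, we get $|b|\theta(\zeta)\ge\frac18$. Consider the $x\in Q$ with
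$$\tfrac12-x_j<\frac{\delta}{2\sqrt N}\quad(j=1,2),\qquad C_j(x_j-X_{ij})\ge0\quad(j\ge3).$$
This set has volume at least $4^{1-d}\delta^2/N$, and on it $C\cdot x-a\ge\delta/(2\sqrt N)$. Convexity gives $\theta(C\cdot x-a)/\theta(\zeta)\ge\delta^2N/K$ there. So $\|u_2\|_2\ge\delta^3\sqrt N/K$ for large $N$, and (b) follows from (2) and (4). ∎

### D. Rough Systems

The last example does not use the corners of the cube and allows every tolerance $\tau_N\to0$. It shows that (U) and continuity are not enough. Let $\psi_i^0$ be the Legendre polynomials, orthonormal for normalized Lebesgue measure on $I$.

**Theorem 5.** For each $0<\delta<1$ there is a system with the following properties.

(a) It satisfies (U), its members are Hölder of every order below one, and $\sum_i\sup|\psi_i-\psi_i^0|<\delta$.

(b) For all densities, schedules and tolerances allowed in II, there is $k$ such that w.h.p. the algorithm stops by stage $k$.

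(c) If no product of directional derivatives annihilates $\bar f$ as a distribution on $Q$, then $\|\hat f-\bar f\|_2$ is w.h.p. bounded away from zero.

The hypothesis of (c) holds, for example, whenever $p_1=p_2$ near $\partial Q$. Then $\bar f$ minus a constant is nonzero and compactly supported, and the claim follows by Fourier transformation.

**Proof.** Put $\lambda_n=e^{n!}$ and $\rho_n=n!/\lambda_n$. Choose disjoint infinite sets $\mathcal N_1,\mathcal N_2,\dots$ of integers so large that the sum of $\rho_n$ over their union is below $\delta$. Let
$$\psi_i(y)=\psi_i^0(y)+\sum_{n\in\mathcal N_i}\rho_n\cos\lambda_ny\qquad(i\ge1).$$
The map $\psi_i^0\mapsto\psi_i$ differs from the identity by an operator of norm less than one, so this is a system. The Hölder property follows from $\sum\rho_n\lambda_n^\gamma<\infty$ for $\gamma<1$.

Let $g\in V_T$ have a coefficient $a\ne0$ on some $\psi_i$ with $i\ge1$. We have $\sum_{j<n}\rho_j\lambda_j=o(\rho_n\lambda_n)$, $\sum_{j>n}\rho_j=o(\rho_n)$ and $\rho_n\lambda_n\to\infty$. So, as $n\to\infty$ in $\mathcal N_i$,
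$$\frac{g(y+s/\lambda_n)-g(y)}{a\rho_n}=\cos(\lambda_ny+s)-\cos\lambda_ny+o(1),\tag{13}$$
uniformly for bounded $y$ and $s$. In particular $g$ is not Lipschitz on any interval. Reflection changes only the polynomial part of $\psi_i$. Hence every combination in (U) is either a polynomial or not Lipschitz on any interval. This proves (a).

By Lemma 2 there is $k_1$ with $L_{k_1}<\sigma^2$ w.h.p. The first nonconstant $u_M$ is a ridge function, so $S_{k_1}$ contains some $g(C\cdot x)$ with $g$ as above. Take a unit vector $v\perp C$, and let $C_n=C\cos(s/\lambda_n)+v\sin(s/\lambda_n)$. All multiples of $g(C_n\cdot x)-g(C\cdot x)$ are available at every later stage.

Keep the sample fixed and pass to a subsequence along which the phases $\lambda_nC\cdot X_j$ converge modulo $2\pi$, say to $\phi_j$. By (13), for every real $s$ the vector
$$\big(\cos(\phi_j+s\,v\cdot X_j)-\cos\phi_j\big)_{j\le N}\tag{14}$$
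is available. So are its multiples, and all limits of such vectors.

Almost surely, for any $d$ linearly independent integer vectors $(n_j)$, the corresponding sums $\sum_jn_jX_j$ span $\mathbb R^d$. Indeed, each of the countably many determinants is a nonzero polynomial in the sample. Hence, whatever $v$ is, some $N-d+1$ of the numbers $v\cdot X_j$ are rationally independent. By Kronecker's theorem, the phases $\phi_j+s\,v\cdot X_j$ at those indices come arbitrarily near any prescribed values.

From (14) we therefore obtain available vectors $h_1,h_2$, bounded by 2, which at those indices equal $Y_j-\cos\phi_j$ and $\cos\phi_j$ respectively. Thus
$$\|Y-h_1-h_2\|_N^2\le9(d-1)\max_jw_j\to0.$$
As long as $L_M\ge\bar L/2$, Lemma 1 applies with $H=4$ and $\varepsilon=\bar L/4$. After a bounded number of further stages, w.h.p. $L_M<\bar L/2<\hat\epsilon_N/2$. This proves (b).

The output is then a sum of at most $k$ ridge functions, so it is annihilated by a product of $k$ derivatives in unit directions. By compactness of the sphere, the functions with this property form a closed subset of $L_2(Q)$. Under the hypothesis of (c), $\bar f$ is at positive distance from that set. ∎

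The corollary classifies Denjoy–Carleman classes, not individual systems. We have not settled consistency for systems that satisfy (U) and are Lipschitz but not infinitely differentiable. The clipped cosines in the numerical experiment of [1] are not complete on $I$, so our theorems make no claim about that experiment.
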